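# Dimension Independent Replicas of Sparse Indicator Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The DISCO scheme of Bosagh Zadeh and Goel estimates the pairwise similarities of $D$ indicator vectors at a cost independent of their dimension $N$, provided each dimension has at most $L$ nonzeros. We ask whether the dimension can be removed from the data itself: are there low-dimensional indicator vectors with the same similarities? For cosine similarity we find a sharp threshold. If similarities may shrink by a factor $\kappa\ge\frac12\sqrt{L+2}$, dimension $O(D\log D)$ always suffices. For any smaller $\kappa$, dimension $2^{\Omega(D)}$ can be necessary. The best reduction is from $N$ to $N^{\theta}$, up to factors polynomial in $D$, and we determine $\theta$ for every $\kappa$ and $L$. Without shrinkage and with additive error $\epsilon$, the answer for Cosine, Dice and Jaccard is nearly linear in $D$ when $L=2$, and $N^{1-\Theta(\epsilon)}$ when $L\geq3$.

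## 1. Introduction

Consider $D$ words and $N$ documents, each document holding at most $L$ words. Every word is an indicator vector in $\{0,1\}^N$. Bosagh Zadeh and Goel (2013) showed that a sample of size independent of $N$ suffices to estimate all large similarities between these vectors. Their sample consists of pairs of words, drawn at different rates and read by a special estimator.

A more convenient object would be a small corpus, with no weights attached, whose words have the same similarities as the original ones. Any existing program could be run on it unchanged. With real coordinates allowed, the Johnson–Lindenstrauss lemma preserves cosines in $O(\log D/\epsilon^2)$ dimensions. We ask what happens when the output must again consist of 0/1 vectors.

The answer depends on $L$. Already for $L=3$, there are $O(\log N)$ words whose similarities cannot be matched to within $\epsilon$ by fewer than $N^{1-O(\epsilon)}$ documents. This holds even if the new documents are arbitrary and are chosen after inspecting the whole corpus.

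Many applications only need similar pairs to stand out from unrelated ones, so we allow cosines to shrink by a factor $\kappa$. Define

$$\Lambda_L(t)=\sup_{b}\Big(b_1^{1-t}b_2^{t}+b_1^{t}\sum_{j=2}^L b_j^{1-t}\Big),\qquad 0\le t\le \tfrac12, \tag{1}$$

where $b$ ranges over positive probability vectors of length $L$. Our main result is that a loss of $\kappa=\Lambda_L(t)$ reduces the dimension to $N^{1-2t}$, and that for $L\ge3$ no smaller exponent is possible. Dimension independence therefore begins exactly at

$$\kappa=\Lambda_L(1/2)=\tfrac12\sqrt{L+2}.$$

For the value $L=1000$ used at Twitter by Bosagh Zadeh and Goel, the threshold is about $15.8$.

The two bounds rest on the following ideas.

- **Upper bound.** We sample as DISCO does, but replace the background model of magnitudes by the solution of a nonlinear fixed point equation. This keeps frequent words from being emitted too often.
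- **Lower bound.** A word that is similar to several mutually disjoint words must be larger than one of them. We build a corpus in which this forces growth over $\Theta(\log N)$ levels, and a minimum principle gives the exact rate.

## 2. Formal Preliminaries

A *corpus* is a list of $N$ documents, each a subset of a dictionary of $D\ge2$ words, in which every word occurs. We call $N$ its dimension. The corpus is *$L$-sparse* if no document has more than $L$ words, where $L\ge2$. We write $\#(x)$ or $n_x$ for the number of documents containing $x$, and $\#(x,y)$ for the number containing both $x$ and $y$.

Cosine, Dice and Overlap similarity divide $\#(x,y)$ by the geometric mean, the arithmetic mean and the minimum of $n_x,n_y$, respectively. Thus $\mathrm{Dice}\le\cos$. Jaccard similarity equals $\mathrm{Dice}/(2-\mathrm{Dice})$. This map and its inverse are 2-Lipschitz on $[0,1]$, so additive guarantees pass between Dice and Jaccard at the cost of a factor 2.

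Primes denote quantities in a second corpus on the same dictionary. It need not be sparse. Pairs always consist of distinct words, and $0<\epsilon<1$. The second corpus is

- an **$\epsilon$-copy** for a similarity $s$ if $|s'(x,y)-s(x,y)|\le\epsilon$ for all pairs;
- a **$(\kappa,\epsilon)$-replica**, for $\kappa\ge1$, if $\cos'(x,y)\ge\cos(x,y)/\kappa-\epsilon$ for all pairs, and $\cos'(x,y)\le\epsilon$ whenever $\cos(x,y)=0$.

We ask little of a replica, which strengthens the lower bounds. The replicas we construct also satisfy an upper bound on every pair.

| Similarity | $\epsilon$-copy, $L=2$ | $\epsilon$-copy, $L\ge3$ |
|---|---|---|
| Cosine | $O(D\log D/\epsilon^4)$ | $N^{1-\Theta(\epsilon)}$ |
| Dice, Jaccard | $O(D\log D/\epsilon^3)$ | $N^{1-\Theta(\epsilon)}$ |
| Overlap | $(D/\epsilon)^{O(1/\epsilon)}$ | $(D/\epsilon)^{O(L/\epsilon)}$ |

*Table 1: Dimension of an $\epsilon$-copy. The entries $N^{1-\Theta(\epsilon)}$ are both upper and lower bounds, up to factors polynomial in $D/\epsilon$. The other entries are upper bounds.*

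## 3. Complexity Measures

Our main measure is the *dimension exponent* $\theta_L(\kappa)$. It is the infimum of all $\theta\ge0$ with the following property: for every $\epsilon$ there is a $C$ such that every $L$-sparse corpus has a $(\kappa,\epsilon)$-replica of dimension at most $CD^CN^\theta$. For MapReduce algorithms we also count rounds and shuffle size, the number of items emitted by the mappers.

Write $F(b,t)$ for the expression in parentheses in (1). By continuity, for $t>0$ the bound $F(b,t)\le\Lambda_L(t)$ also holds when $b$ has zero entries.

**Lemma 1.** *We have $\Lambda_L(0)=1$, $\Lambda_L(1/2)=\frac12\sqrt{L+2}$ and $\frac12(L-1)^t\le\Lambda_L(t)\le L^t$. Moreover $\Lambda_2\equiv1$, and $\Lambda_L$ is continuous and strictly increasing for $L\ge3$.*

**Proof.** Clearly $F(b,0)=1$ and $F(b,t)\le\sum_jb_j^{1-t}\le L^t$. Taking $b_1=1/2$ and all other entries equal gives the lower bound. With $a_j=\sqrt{b_j}$, Cauchy–Schwarz gives

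$$F(b,\tfrac12)=a_1\Big(2a_2+\sum_{j\ge3}a_j\Big)\le a_1\sqrt{1-a_1^2}\,\sqrt{L+2}\le\tfrac12\sqrt{L+2},$$

and both inequalities can be tight together. For $L=2$, the weighted AM–GM inequality gives $F\le1$, with equality at $b_1=b_2$.

For $L\ge3$ and $t>0$, the vector $(2,2,1,0,\dots,0)/5$ gives $\Lambda_L(t)\ge(4+2^t)/5>1$. Each $F(b,\cdot)$ is convex, so $\Lambda_L$ is convex, and hence strictly increasing. It is continuous for $t>0$ by compactness of the simplex, and at $0$ because $1\le\Lambda_L(t)\le L^t$. ∎

## 4. Related Work

DISCO, the biased pair sampling of Campagna and Pagh (2009), and MinHash (Broder, 1997) produce sketches that come with their own estimators. They do not produce indicator vectors with the original similarities.

The closest work on our question is binary-to-binary compression. Pratap, Sohony and Kulkarni (2017) preserve Jaccard similarity in dimension $O(\psi^2\log^2D)$, where $\psi$ is the largest magnitude $\#(x)$. Pratap, Bera and Revanuru (2019) use dimension about $\psi^{3/2}$, together with separate estimators. Our hard corpora have $\psi=\Theta(N)$. Theorem 11 therefore shows that a nearly linear dependence on $\psi$ is unavoidable when the similarity is read directly from the output.

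Known obstructions to dimension reduction give bounds polynomial in the number of points. Examples are those of Brinkman and Charikar (2005) for $\ell_1$ and of Kulkarni and Pratap (2016) for the Hamming cube. Ours are exponential.

Charikar (2002) observed that some set similarities are not collision probabilities. Chierichetti, Kumar, Panconesi and Terolli (2017) measured the necessary distortion, which for cosine is $\Theta(\sqrt N)$. A hash family essentially represents all words by sets of one size, and is obstructed by a large set together with its disjoint subsets. Lemma 4 is a form of that obstruction. In our setting the sizes are free to vary, so the obstruction has to be chained across levels and matched by a choice of sizes.

We borrow three further ideas. Lemma 3 is a variant of the iteration of Rubio de Francia (1984) from the theory of weighted inequalities. Padding with private coordinates is used by Shrivastava and Li (2015). The upper bound in Theorem 11 is coordinated threshold sampling (see Daliri et al., 2024) at a modified rate. We know of no earlier treatment of the threshold or of the exponent.

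## 5. Algorithms and Methods

### 5.1 Plans, Weights and Packing

A *plan* consists of a target $m_x\ge1$ for every word and a rate $r(S)\ge0$ for every nonempty set of words. We require that the *load* $\sum_{S\ni x}r(S)$ of each word $x$ be at most $m_x$. The *nominal* cosine and Dice similarities are obtained by using $c_{xy}=\sum_{S\ni x,y}r(S)$ in place of $\#(x,y)$, and $m_x$ in place of $\#(x)$.

**Lemma 2.** *For every plan there is a corpus with $O(\epsilon^{-2}\log D\sum_xm_x)$ nonzeros whose cosine and Dice similarities are within $\epsilon$ of the nominal ones. Its documents are singletons and sets of positive rate.*

**Proof.** Let $\delta=\epsilon/3$ and $\gamma=12\ln(2D)/\delta^2$. Take $\mathrm{Poisson}(\gamma r(S))$ copies of each $S$, independently. A Poisson variable with mean at most $\mu$ deviates from its mean by more than $\delta\mu$ with probability at most $2e^{-\delta^2\mu/3}$. Note that $c_{xy}\le\min(m_x,m_y)$. By a union bound, with probability at least $1-D^{-2}$ every $x$ occurs at most $(1+\delta)\gamma m_x$ times, and every pair satisfies

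$$|\#'(x,y)-\gamma c_{xy}|\le\delta\gamma\min(m_x,m_y).$$

Add documents $\{x\}$ until $\#'(x)=\lceil(1+\delta)\gamma m_x\rceil$. This lies between $\gamma m_x$ and $(1+2\delta)\gamma m_x$. The error in the numerator changes a similarity by at most $\delta$, and the error in the denominator changes it by at most $2\delta$. ∎

**Lemma 3.** *Let $p>1$ and $\|u\|^p=\sum_xw_xu_x^p$, with all $w_x>0$. Let $T$ be a continuous, order-preserving map on nonnegative vectors such that*

$$\sum_xw_xu_x^{p-1}(Tu)_x\le\Lambda\|u\|^p\quad\text{for all }u\ge0.$$

*For every $\lambda>\Lambda$ and every positive vector $u^0$, there is a $u$ with $u=u^0+Tu/\lambda$ and $\|u\|\le\frac{\lambda}{\lambda-\Lambda}\|u^0\|$.*

**Proof.** Put $u^{k+1}=u^0+Tu^k/\lambda$. The sequence increases by induction, so $u^k\le u^0+Tu^k/\lambda$. Multiply coordinate $x$ by $w_x(u^k_x)^{p-1}$ and sum. Hölder's inequality gives

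$$\|u^k\|^p\le\|u^0\|\,\|u^k\|^{p-1}+\frac\Lambda\lambda\|u^k\|^p.$$

Thus every $u^k$ obeys the claimed bound, and we take the limit. ∎

**Lemma 4.** *In any corpus, suppose that $\cos(x,y_j)\ge\alpha>0$ for $j=1,\dots,k$, and that $\mathrm{Dice}(y_i,y_j)\le\eta$ for $i\ne j$. Then*

$$\sum_j\#(x,y_j)\le\Big(1+\binom k2\frac{\eta}{\alpha^2}\Big)\#(x).$$

**Proof.** Since $\cos(x,y_j)^2\le\#(x)/\#(y_j)$, we have $\#(y_j)\le\#(x)/\alpha^2$. Hence $\#(y_i,y_j)\le\eta\,\#(x)/\alpha^2$. By inclusion–exclusion, $\sum_j\#(x,y_j)\le\#(x)+\sum_{i<j}\#(y_i,y_j)$. ∎

### 5.2 Cosine Similarity

DISCO emits a pair at a rate proportional to $u_xu_y$, where $u_x=n_x^{-1/2}$. At these rates, a word that lives among much rarer words is emitted very often. In an unweighted corpus this would inflate its magnitude and depress its cosines. We keep the product form and choose better weights $u$. The mapper is Algorithm 1, where $\gamma$ is as in Lemma 2 and $0<\beta\le1$.

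> **Algorithm 1** ReplicaMapper$(d)$, for a document $d$ with at least two words
>
> 1. Let the *leader* $\ell$ be a word of $d$ with the largest weight.
> 2. Set $z=\max\big(\beta u_\ell,\ \max_{x\in d\setminus\{\ell\}}u_x\big)$.
> 3. Repeat $\mathrm{Poisson}(\gamma u_\ell z/\kappa)$ times: emit a document containing $\ell$, and containing each other $x\in d$ independently with probability $u_x/z$.

The output is then padded as in Lemma 2.

**Theorem 5.** *Let $0<t\le1/2$, $0<\beta\le1$ and $\kappa\ge\Lambda_L(t)+2\beta$. For every $L$-sparse corpus there is an $L$-sparse corpus of dimension*

$$O\Big(\frac{\kappa^2}{\beta^2\epsilon^2}\,(NL)^{1-2t}D^{2t}\log D\Big)$$

*in which pairs of cosine zero still have cosine zero, and every pair satisfies*

$$\frac{\cos(x,y)}{\kappa}-\epsilon\le\cos'(x,y)\le\frac{\cos(x,y)}{\beta\kappa}+\epsilon.$$

**Proof.** Let $p=1/t$ and $\|u\|^p=\sum_xn_xu_x^p$. Define

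$$(Tu)_x=\frac1{n_x}\sum_{d\ni x}\ \max_{y\in d\setminus\{x\}}u_y,$$

where an empty maximum is zero. For a document $d$, sort the numbers $u_x^p$ with $x\in d$ in decreasing order. Unless they all vanish, normalize them to sum to 1 and append zeros to get a vector $b$ of length $L$. Then

$$\sum_{x\in d}u_x^{p-1}\max_{y\in d\setminus\{x\}}u_y=F(b,t)\sum_{x\in d}u_x^p\le\Lambda_L(t)\sum_{x\in d}u_x^p.$$

Summing over documents gives

$$\sum_xn_xu_x^{p-1}(Tu)_x\le\Lambda_L(t)\|u\|^p. \tag{2}$$

Apply Lemma 3 with $\lambda=\Lambda_L(t)+\beta$ and $u^0_x=n_x^{-1/2}$. Since $p\ge2$, we have $\|u^0\|^p\le D$. We obtain weights with

$$u\ge u^0,\qquad Tu\le(\kappa-\beta)u,\qquad\|u\|\le(\kappa/\beta)D^t. \tag{3}$$

Set $m_x=n_xu_x^2\ge1$. Let the rates be those of Algorithm 1 with $\gamma=1$.

*Loads.* A document $d$ adds $u_xu_\ell/\kappa$ to the load of a non-leader $x$, and $u_\ell z/\kappa$ to the load of its leader. For every $x\in d$, the contribution is thus at most $u_x(\max_{y\in d\setminus\{x\}}u_y+\beta u_x)/\kappa$. The total load of $x$ is at most

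$$n_xu_x\big((Tu)_x+\beta u_x\big)/\kappa\le m_x,$$

so we have a plan.

*Similarities.* A document adds $u_xu_y/\kappa$ to $c_{xy}$ if one of $x,y$ is its leader. For its other pairs it adds $(u_\ell/z)u_xu_y/\kappa$, and $1\le u_\ell/z\le1/\beta$. Since $\sqrt{m_xm_y}=u_xu_y\sqrt{n_xn_y}$, the nominal cosine lies between $\cos(x,y)/\kappa$ and $\cos(x,y)/(\beta\kappa)$.

*Size.* By Hölder's inequality,

$$\sum_xm_x\le\Big(\sum_xn_x\Big)^{1-2t}\|u\|^2\le(\kappa/\beta)^2(NL)^{1-2t}D^{2t}.$$

Lemma 2 completes the proof, since every set of positive rate lies inside an original document. ∎

Taking $\beta=1$ reproduces all cosines with the single scale factor $1/\kappa$. So insisting on a uniformly scaled copy costs at most an additive 2 in $\kappa$.

Before the sharp lower bound we give a short one. It shows that, without sparsity, even a loss of $D^{0.24}$ does not permit polynomial dimension.

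**Theorem 6.** *Let $\kappa\ge1$, $k=\lceil64\kappa^2\rceil$ and $H\ge1$. There is a $(k+1)$-sparse corpus with $D=k^2(H+1)$ words, all of whose $(\kappa,k^{-4})$-replicas have dimension at least $4^H=2^{\Omega(D/\kappa^4)}$.*

**Proof.** The words are triples $(h,a,b)$ with level $0\le h\le H$ and $a,b\in\{1,\dots,k\}$. For each $h<H$ and each $a,b$, take $k^h$ copies of the document

$$\{(h,a,b)\}\cup\{(h+1,c,a):1\le c\le k\}.$$

A word of level $h$ occurs at most $2k^h$ times. For $x=(h+1,c,a)$, the $k$ words $y_b=(h,a,b)$ never occur together, and $\cos(x,y_b)\ge1/(2\sqrt k)$.

In a replica, $\cos'(x,y_b)\ge4/k-k^{-4}\ge3/k$. Lemma 4 then gives

$$\sum_b\frac3k\sqrt{\#'(x)\#'(y_b)}\le\frac32\#'(x).$$

Hence some $y_b$ has $\#'(y_b)\le\#'(x)/4$. Repeat this from level $H$ down to level $0$, where $\#'\geq 1$. ∎

To match Theorem 5 we use documents that are extremal for (2), arranged so that every word plays each of the $L$ roles in them.

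**Theorem 7.** *Let $0<t\le1/2$ and $1\le\kappa<\Lambda_L(t)$. There are $\epsilon,C>0$ such that for every large $N$, some $L$-sparse corpus with at most $N$ documents and at most $C\log N$ words has no $(\kappa,\epsilon)$-replica of dimension less than $N^{1-2t}/C$.*

**Proof.** *Parameters.* Choose a positive $b$ with $F:=F(b,t)>\kappa$. After a small perturbation, we may assume that $b_j=g^{e_j}/Z$ for a real $g>1$ and integers $e_j\ge0$, where $Z=\sum_jg^{e_j}$. Let $E=\max_je_j$.

Put $\pi(1)=2$ and $\pi(j)=1$ for $j\ge2$, so that $F=\sum_jb_j^{1-t}b_{\pi(j)}^t$. Let $\alpha_j=\sqrt{b_jb_{\pi(j)}}$. Fix $\kappa<\kappa_1<\kappa_2<F$, and fix $A\ge1$ with $(1+1/A)\kappa<\kappa_1$.

*The corpus.* Consider the axis-parallel lines of the grid $\mathbb Z_L^L$. On a line in direction $i$, give the point $z$ the *role* $j\in\{1,\dots,L\}$ with

$$j\equiv i+z_1+\dots+z_L\pmod L.$$

Each line contains each role once. Each point has each role on exactly one of its $L$ lines.

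Words are pairs $(h,z)$, where the integer $h$ is the *height*. For each $0\le h\le H$ and each line, take $\lceil Ag^h\rceil$ copies of the document

$$\{(h-e_j,z):z\text{ lies on the line and has role }j\}.$$

The dictionary consists of the words that occur. There are $O(H)$ words and $\Theta(g^H)$ documents. We take the largest $H$ that gives at most $N$ documents.

For a word $x$ of height $h$, put $\nu_x=AZg^h$. The documents in which $x$ has role $j$, if there are any, number $\lceil Ag^{h+e_j}\rceil=\lceil b_j\nu_x\rceil$, with $h+e_j\ge0$. Hence $\#(x)\le(1+1/A)\nu_x$.

Call $x$ *inner* if $0\le h\le H-E$. An inner word has all $L$ roles. Let $y_j$ be the word of role $\pi(j)$ in the document where $x$ has role $j$. Then

$$\nu_{y_j}=\nu_x\frac{b_j}{b_{\pi(j)}},\qquad\#(x,y_j)\ge b_j\nu_x,\qquad\cos(x,y_j)\ge\frac{\alpha_j}{1+1/A}.$$

For $i\ne j$, the grid points of $y_i$ and $y_j$ differ in two coordinates. These two words therefore never occur together.

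*The constraint on a replica.* Let $v_x=\sqrt{\#'(x)}\ge1$. For small enough $\epsilon$, we have $\cos'(x,y_j)\ge\alpha_j/\kappa_1$ and $\mathrm{Dice}'(y_i,y_j)\le\epsilon$. Lemma 4 gives

$$\frac{v_x}{\kappa_1}\sum_j\alpha_jv_{y_j}\le(1+O(\epsilon))\,v_x^2.$$

So for a sufficiently small $\epsilon$, independent of $H$, every inner word satisfies

$$\sum_j\alpha_jv_{y_j}\le\kappa_2v_x. \tag{4}$$

*The minimum principle.* Define $\varphi_x=\nu_x^{1/2-t}$ and $\psi_x=\nu_x^{1/2}$. Substituting the value of $\nu_{y_j}$ gives, at every inner word,

$$\sum_j\alpha_j\varphi_{y_j}=F\varphi_x,\qquad\sum_j\alpha_j\psi_{y_j}=\psi_x\le\kappa_2\psi_x. \tag{5}$$

Let $\nu_*=AZg^{H-E}$, and consider the positive function

$$f_x=\frac{v_x+\nu_*^{-t}\psi_x}{\varphi_x}=\frac{v_x}{\varphi_x}+\Big(\frac{\nu_x}{\nu_*}\Big)^t.$$

If $f$ attained its minimum at an inner word $x$, then (4) and (5) would give

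$$\kappa_2f_x\varphi_x\ge\sum_j\alpha_jf_{y_j}\varphi_{y_j}\ge Ff_x\varphi_x,$$

contradicting $F>\kappa_2$. So the minimum is attained at a height above $H-E$ or below $0$. In the first case $f_x\ge(\nu_x/\nu_*)^t\ge1$. In the second case $f_x\ge1/\varphi_x\ge c$, where $c=(AZ)^{-1/2}\le1$. Hence $f\ge c$ everywhere.

Choose a constant integer $h_0$ with $g^{-h_0t}\le c/2$, and let $x$ have height $H-E-h_0$. Then $v_x\ge c\varphi_x/2$. Thus $\#'(x)=\Omega(g^{H(1-2t)})=\Omega(N^{1-2t})$, and the dimension is at least $\#'(x)$. ∎

The two bounds determine the exponent.

**Theorem 8.** *For all $L\ge2$ and $\kappa\ge1$,*

$$\theta_L(\kappa)=1-2\max\{t\in[0,\tfrac12]:\Lambda_L(t)\le\kappa\}.$$

*If $\kappa\ge\frac12\sqrt{L+2}$, every $L$-sparse corpus has a $(\kappa,\epsilon)$-replica of dimension $O(LD\log D/\epsilon^4)$. If $\kappa<\frac12\sqrt{L+2}$, then for some fixed $\epsilon$, dimension $2^{\Omega(D)}$ is necessary in the worst case.*

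**Proof.** Let $t$ be the maximum, which exists by Lemma 1. If $t=0$, the corpus is its own replica. Otherwise apply Theorem 5 with $\beta=\epsilon/4$, loss $\Lambda_L(t)+\epsilon/2$ and error $\epsilon/2$. For $s\in[0,1]$ we have $s/(\Lambda_L(t)+\epsilon/2)\ge s/\kappa-\epsilon/2$, so the result is a $(\kappa,\epsilon)$-replica. This proves $\theta_L(\kappa)\le1-2t$, and gives the stated dimension when $t=1/2$.

If $t<1/2$, Theorem 7 applies to every $t'\in(t,1/2)$. Its corpora have $D=O(\log N)$, so $\theta_L(\kappa)\ge1-2t'$. It also gives $N^{1-2t'}=2^{\Omega(D)}$. ∎

By Lemma 1, below the threshold $\theta_L(\kappa)=1-2\ln\kappa/\ln L+O(1/\ln L)$.

The factor $D^{2t}$ in Theorem 5 is also nearly right for replicas that keep zeros exactly, as ours do. For $\kappa<\Lambda_L(t)$ and $C\log N\le D\le N$, take $\Theta(D/\log N)$ corpora from Theorem 7 on disjoint dictionaries, sharing the $N$ documents equally. Their replicas cannot share documents, so dimension $\Omega\big(N^{1-2t}(D/\log N)^{2t}\big)$ is needed.

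## 6. Cosine Replicas in the MapReduce Model

Iterating $T$ exactly would need a shuffle that grows with $N$. Above the threshold this can be avoided. As in DISCO, the mappers know the magnitudes. Between rounds they also receive one weight per word.

**Theorem 9.** *Fix $L$ and $\kappa>\frac12\sqrt{L+2}$. With probability $1-O(1/D)$, a $(\kappa,\epsilon)$-replica of dimension $O(D\log D/\epsilon^2)$ can be built in $O(\log D)$ rounds, with total shuffle size $O(D\log^2D+D\log D/\epsilon^2)$.*

**Proof.** Use the notation of Theorem 5 with $t=1/2$ and $\Lambda=\Lambda_L(1/2)$. Choose constants $\beta,\delta\in(0,1)$ so small that

$$\lambda=\Lambda+\beta\quad\text{and}\quad\lambda'=\lambda\frac{(1+\delta)^2}{1-\delta}\quad\text{satisfy}\quad\lambda'\le\kappa-\beta.$$

Let $u=u^0+Tu/\lambda$ be the fixed point from Lemma 3, which is used only in the analysis. We have $\|u\|^2=O(D)$ and $u\le\|u\|u^0$.

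Given $w\ge u^0$, one round estimates $Tw$ as follows. For each $x\in d$, the mapper emits the key $x$ a Poisson number of times, with mean

$$\gamma_0\,u^0_x\max_{y\in d\setminus\{x\}}w_y,\qquad\gamma_0=\Theta(\delta^{-2}\log D).$$

The reducer multiplies its count by $u^0_x/\gamma_0$. Since $n_x(u_x^0)^2=1$, the result $e_x$ has mean $(Tw)_x$. By the Poisson tail bound, with probability $1-D^{-2}$ we have $|e-Tw|\le\delta\max(Tw,u^0)$ in every coordinate. The shuffle size is Poisson with mean

$$\gamma_0\sum_xn_xu^0_x(Tw)_x\le\gamma_0\Lambda\|w\|^2,$$

where the inequality uses $u^0\le w$ and (2).

Start from $w^0=u^0$. Let $w^{k+1}=u^0+e/((1+\delta)\lambda)$, where $e$ estimates $Tw^k$. When all estimates succeed,

$$w^{k+1}\le2u^0+\frac{Tw^k}{\lambda},\qquad Tw^k\le\lambda\frac{1+\delta}{1-\delta}\,w^{k+1}.$$

The first inequality gives $w^k\le2u$ by induction. So each round shuffles $O(D\log D)$ items with high probability.

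Choose $K=O(\log D)$ with $(1+\delta)^K\ge2\|u\|$, and set $\bar u=\sum_{k<K}(1+\delta)^{-k}w^k$. Since $T$ is homogeneous and subadditive, the second inequality gives

$$T\bar u\le\lambda'\big(\bar u-u^0+(1+\delta)^{-K}w^K\big)\le\lambda'\bar u.$$

Thus $\bar u$ satisfies the first two conditions of (3), and $\|\bar u\|^2=O(D)$. We run Algorithm 1 with the weights $\bar u$ and pad its output. ∎

## 7. Proofs for other Similarity Measures

### 7.1 Dice and Jaccard Similarity

We now allow no shrinkage, and treat cosine alongside these two measures.

**Theorem 10.** *Every 2-sparse corpus has an $\epsilon$-copy of dimension $O(D\log D/\epsilon^4)$ for cosine, and one of dimension $O(D\log D/\epsilon^3)$ for Dice and Jaccard.*

**Proof.** For cosine, use Theorem 5 with $t=1/2$, $\beta=\epsilon/4$, $\kappa=1+\epsilon/2$ and error $\epsilon/2$. Every pair in a document contains the leader, so the nominal cosine is exactly $\cos(x,y)/\kappa$.

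For Dice, let $(Tm)_x=\sum_{d=\{x,y\}}\frac{m_x+m_y}{n_x+n_y}$, summed over the two-word documents containing $x$. By Cauchy–Schwarz,

$$\sum_xm_x(Tm)_x=\sum_{d=\{x,y\}}\frac{(m_x+m_y)^2}{n_x+n_y}\le\sum_{d=\{x,y\}}\Big(\frac{m_x^2}{n_x}+\frac{m_y^2}{n_y}\Big)\le\sum_xm_x^2.$$

Apply Lemma 3 with $p=2$, unit weights, $u^0\equiv1$ and $\lambda=1+\epsilon/4$. It gives $m\ge1$ with $Tm\le\lambda m$ and $\sum_xm_x\le\sqrt D\,\|m\|=O(D/\epsilon)$.

Let each document $\{x,y\}$ contribute rate $\frac{m_x+m_y}{\lambda(n_x+n_y)}$. This is a plan, and its nominal Dice similarity is $\mathrm{Dice}(x,y)/\lambda$. Lemma 2 with error $\epsilon/4$ gives an $\epsilon/2$-copy for Dice, and hence an $\epsilon$-copy for Jaccard. ∎

**Theorem 11.** *For cosine, Dice and Jaccard, every corpus has an $\epsilon$-copy of dimension $O(N^{1-\epsilon/4}D\log D/\epsilon^2)$. Conversely, there is an absolute constant $C$ such that for every large $N$, some 3-sparse corpus with at most $N$ documents and $O(\log N)$ words requires dimension $\Omega(N^{1-C\epsilon})$.*

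**Proof.** *Upper bound.* Let $\theta=1-\epsilon/4$ and $m_x=n_x^\theta$. Each document $d$ contributes total rate 1, distributed as the set $\{x\in d:\tau\le n_x^{\theta-1}\}$ with $\tau$ uniform in $[0,1]$. Empty sets are discarded. The load of $x$ is exactly $m_x$.

Let $\rho=n_x/n_y\le1$. Then $c_{xy}=\#(x,y)n_y^{\theta-1}$, so the nominal similarities are

$$\cos(x,y)\,\rho^{(1-\theta)/2}\qquad\text{and}\qquad\mathrm{Dice}(x,y)\,\frac{1+\rho}{1+\rho^\theta}.$$

Since $\cos(x,y)\le\sqrt\rho$, the first is in error by at most $(1-\theta)\sqrt\rho\ln(1/\sqrt\rho)\le1-\theta$. The second is in error by at most $\rho^\theta-\rho\le1-\theta$. Apply Lemma 2 with error $\epsilon/4$.

*Lower bound.* It suffices to treat cosine and Dice with $\epsilon\le1/60$, since the remaining cases follow by enlarging $C$. Take words $x_{h,i}$ for $0\le h\le H$ and $i\in\mathbb Z_5$. For each $h$ and $i$, take $2^{h+1}$ copies of

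$$\{x_{h,i},\ x_{h,i+1},\ x_{h+1,2i}\},$$

omitting the last word when $h=H$. Add one singleton document for each $x_{0,i}$. Then $\#(x_{h,i})=5\cdot2^h$, and there are fewer than $20\cdot2^H$ documents.

For $x=x_{h,i}$ with $h\ge1$, let $y_1,y_2$ be $x_{h,i\pm1}$, and let $y_3=x_{h-1,j}$ with $2j=i$. On level $h$, the word $y_3$ occurs only with $x_{h,i}$ and $x_{h,i-2}$. So no two of $y_1,y_2,y_3$ occur together.

Let $M$ be the geometric mean for cosine and the arithmetic mean for Dice. The similarity of $x$ to each of $y_1,y_2$ is $2/5$. Its similarity $s$ to $y_3$ is $\sqrt2/5$ or $4/15$, and in both cases $sM(1,\frac12)=\frac15$.

In an $\epsilon$-copy, let $\mu_h$ be the smallest magnitude on level $h$, and choose $x$ attaining it. Put $q=\#'(y_3)/\#'(x)$. Both $y_1$ and $y_2$ are at least as large as $x$. Lemma 4 with $\alpha=1/4$ therefore gives

$$2\big(\tfrac25-\epsilon\big)+(s-\epsilon)M(1,q)\le1+48\epsilon.$$

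Hence $M(1,q)\le(1+O(\epsilon))M(1,\frac12)$, and so $q\le\frac12+O(\epsilon)$. It follows that $\mu_{h-1}\le(\frac12+O(\epsilon))\mu_h$. Since $\mu_0\ge1$, we get $\mu_H\ge2^{H(1-O(\epsilon))}$. Take $H=\lfloor\log_2(N/20)\rfloor$. ∎

### 7.2 Overlap Similarity

A large overlap says nothing about the ratio of the two magnitudes. This freedom lets us reassign the magnitudes.

**Theorem 12.** *Every $L$-sparse corpus has an $\epsilon$-copy for Overlap of dimension at most $D\lceil2D/\epsilon\rceil^{L/\epsilon}$.*

**Proof.** Write $s$ for Overlap, and join two words when $s\ge\epsilon$. Order the words by increasing magnitude. The overlaps of a word with later words sum to at most $L-1$, so it has at most $(L-1)/\epsilon$ later neighbors. The graph therefore has a proper coloring $\chi$ by positive integers no larger than $L/\epsilon$.

Let $K=\lceil2D/\epsilon\rceil$. Give each word $x$ its own block $P_x$ of $K^{\chi(x)}$ dimensions. The new vector of $y$ contains $P_y$. For each neighbor $x$ of smaller color, it also contains $\lfloor s(x,y)|P_x|\rfloor$ dimensions of $P_x$.

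Suppose $\chi(x)\le\chi(y)$. The smaller of the two new magnitudes lies between $|P_x|$ and $(1+D/K)|P_x|$. Outside $P_x$, the two vectors share at most $(D/K)|P_x|$ dimensions. For neighbors, $s'(x,y)$ is thus within $2D/K\le\epsilon$ of $s(x,y)$. For other pairs, both $s$ and $s'$ lie in $[0,\epsilon]$. ∎

## 8. Conclusions and Future Directions

Similarities of sparse indicator vectors can always be estimated from a dimension independent sample. Replacing the data by a small unweighted corpus is harder, because the similarities themselves can force the magnitudes to span an exponential range. For cosine we found the exact tradeoff between dimension and loss, with a transition from exponential to nearly linear dimension at $\kappa=\frac12\sqrt{L+2}$.

Three questions remain open.

1. We have not determined the corresponding tradeoff for Dice or Jaccard at a fixed $L$.
2. If all cosines must be scaled by the same factor, we locate the threshold only within an additive 2.
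3. With unrestricted $L$ and polynomially small $\epsilon$, Theorems 6 and 8 place the loss needed for polynomial dimension between $D^{1/4-o(1)}$ and $O(D^{1/2})$.
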